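# Chain Length Determines the Optimal Constraint Violation in Online Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Bechavod, Lu and Roth showed that one forecaster can give many constrained agents low regret and low cumulative constraint violation on each of $m$ intersecting subsequences. With $K$ actions and $T$ rounds, their violation bound is $Km$ against actions that are always feasible, and up to $\tilde O(Km\sqrt T)$ against actions that are feasible in expectation. We determine how far both bounds can be improved, for every family of subsequences defined by features. The answer depends on the family only through its *chain length* $\chi\le m$. As $T\to\infty$, the optimal violations for the two benchmarks are
$$(K-1)\chi\qquad\text{and}\qquad(1+o(1))\sqrt{2(K-1)\chi\,T\ln(1/\delta)},$$
where $\delta=T^{-\Theta(1)}$ is the probability that the regret guarantee fails. The lower bounds apply to all randomized learners. The second upper bound comes from a new elimination rule. Under swap regret, the dependence on $K\chi$ is already necessary at polynomial horizons. Finally, if the forecaster does not know the constraints, chain length also governs the regret of elimination agents, which becomes $\tilde\Theta(\sqrt{\chi T})$ with three actions.

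## 1 Introduction

In an online decision problem, an agent picks one of $K$ actions $a_t$ in each of $T$ rounds, an adversary picks an outcome $y_t$, and the agent collects utility $u(a_t,y_t)$. Under *long-term constraints*, the action also has costs $c_j(a_t,y_t)\in[-1,1]$, whose totals should not rise far above zero. One cannot compete with actions that are feasible only on average [MTY09], so the usual benchmark consists of the actions that are feasible in every round.

Bechavod, Lu and Roth [BLR25a] brought this problem into omniprediction [GKR+22]. A forecaster publishes one prediction per round, and each agent best responds to it among the actions that the agent has not eliminated. The guarantees hold on every member $S$ of a family $\mathcal S$ of $m$ subsequences, and each $S$ has its own benchmark. If $T_S$ is the length of $S$, they bound the cumulative constraint violation
$$\mathrm{CCV}(S)=\max_j\sum_{t\in S}c_j(a_t,y_t)$$
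by $Km$ when the benchmark is defined by realized costs, and by $\tilde O\big(K\sum_{S'\in\mathcal S}\sqrt{T_{S'}}\big)$ when it is defined by expected costs (their Theorems 5 and 6). Their regret bounds depend only logarithmically on $m$.

The difference arises because separate benchmarks force an agent to retry actions that have failed. Suppose that a production mode exceeds a factory's power allowance on a hot weekday. The mode leaves the benchmarks for hot days and for weekdays. It remains in the benchmark for weekends, so the factory may have to try it again on a hot Sunday. We ask how many retries a given family forces, and what they cost when violations are hidden by noise.

### 1.1 Our Results in More Detail

Call a sequence of features a *chain* if each of them belongs to a member of $\mathcal S$ that contains none of the earlier ones. Let $\chi(S)$ be the length of the longest chain inside $S$. This can be as large as $m$, and it can be $2$ with $m$ arbitrarily large. The table lists bounds on $\mathrm{CCV}(S)$ for agents whose regret on each subsequence is at most $R$ with probability $1-\delta$.

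| | Realized benchmark | Expected benchmark |
|---|---|---|
| Upper bound of [BLR25a] | $Km$ | $\tilde O\big(K\sum_{S'}\sqrt{T_{S'}}\big)$ |
| Upper bound (Theorems 2, 3) | $(K-1)\chi(S)$ | $\tilde O\big(\sqrt{K\chi(S)T_S}\big)$ |
| Optimum as $T\to\infty$ (Corollary 1) | $(K-1)\chi(S)$ | $(1+o(1))\sqrt{2(K-1)\chi(S)T\ln\frac1\delta}$ |
| Lower bound for swap regret, $T/R\gtrsim K\chi(S)$ (Theorem 6) | $\Omega(K\chi(S))$ | $\Omega\big(\sqrt{K\chi(S)T}\big)$ |

**Exact Rates.** For each benchmark, one algorithm attains the optimum on all subsequences at once. For the realized benchmark it is Algorithm 3 of [BLR25a], which turns out to be optimal for every family. The lower bounds hold even for external regret, with one linear constraint and a known action of zero cost.

**Elimination by Load.** The expected benchmark needs a new algorithm. As [BLR25a] observe, negative costs on one part of a subsequence can hide positive costs on another. They respond by charging each round to a single subsequence, which leads to a sum over $\mathcal S$. Our agent instead makes a nonnegative estimate of its own cost and charges the square of that estimate to *all* active subsequences. These charges cannot cancel, and chain length bounds their total. The violation on $S$ then scales with the length of $S$ itself.

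**Private Constraints.** The forecaster of [BLR25a] is given every agent's constraints. We show that its logarithmic dependence on $m$ requires this knowledge. Without it, an elimination agent can be forced to have regret $\Omega(\sqrt{\chi(S)T})$. For the whole sequence and three actions, this is tight up to logarithms (Theorems 7 and 8).

**Scope.** The exact constants require $T/R$ to be exponential in $K\ln K$. At polynomial horizons, our swap regret bounds match up to a constant for the realized benchmark, and up to the square root of a logarithm for the expected benchmark. That logarithm includes $\ln m$, and we do not determine for which families this term is needed.

### 1.2 Related Work

**Omniprediction and Subsequence Regret.** Without constraints, regret on $m$ subsequences costs only logarithmic factors in $m$ [BL20, NRRX23]. For linear constraints, [BLR25b] make the violation logarithmic in $m$ as well, at the price of polynomial growth in $T$. Without a feasibility margin, their regret and violation are $\tilde O(T^{2/3})$. Theorem 6 shows that a polynomial price is unavoidable for families with long chains. We use the forecaster of [NRRX23] and the regret argument of [BLR25a] unchanged.

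**Online Learning with Long-Term Constraints.** Most of this literature concerns one sequence and a convex decision set; see [SV24]. The closest result for noisy constraints is due to Aggarwal [Agg26], who shows in that setting that violation of order $\sqrt{T\log T}$ is necessary and sufficient for $O(\sqrt T)$ regret. His lower bound changes measure between two means, as does each phase of our Theorem 5. We add the dependence on the family and on $K$, and the leading constant. The device in Section 5 of retiring actions so that the learner must use new ones comes from lower bounds for unconstrained swap regret [BM07, Ito20].

**Eluder Dimension and Defensive Forecasting.** Chain length is the combinatorial eluder dimension relative to the zero function [RV13, FRSX21, LKFS22]. We borrow the shorter name from work on sparsification [BG25]. Lemma 1 is a weighted form of the pigeonhole argument of [RV13], and [FRSX21] use eluder sequences in lower bounds for contextual bandits. Our cost estimates are an instance of defensive forecasting [VTS05].

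## 2 Model and Preliminaries

We use the model of [BLR25a]. Features lie in $\mathcal X$, outcomes in $\mathcal Y=[0,1]^d$, and actions in a set $\mathcal A$ of size $K\ge2$. An agent has a utility $u:\mathcal A\times\mathcal Y\to[0,1]$, which is affine in $y$ and $L$-Lipschitz for the $\ell_\infty$ norm. It also has arbitrary constraints $c_1,\dots,c_J:\mathcal A\times\mathcal Y\to[-1,1]$. Round $t$ proceeds as follows.

1. The adversary, knowing the past, chooses a feature $x_t$ and a distribution $Y_t$ on $\mathcal Y$.
2. The forecaster sees $x_t$ and publishes a possibly random prediction $p_t\in\mathcal Y$.
3. Each agent chooses an action $a_t$.
4. An outcome $y_t\sim Y_t$ is drawn with fresh randomness and revealed.

The family $\mathcal S$ consists of $m$ nonempty subsets of $\mathcal X$ that cover $\mathcal X$. We write $t\in S$ for $x_t\in S$, and $T_S$ for the number of such rounds. The *active* subsequences are $\mathcal S_t=\{S:x_t\in S\}$. Our upper bounds also allow membership to depend on $t$, by including $t$ in the feature. The lower bounds use the adversary's freedom to repeat a feature.

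The *realized* and *expected* benchmarks of $S$ are
$$\mathcal A_S^{\mathbf c}=\{a:c_j(a,y_t)\le0\ \ \forall t\in S,\ \forall j\},\qquad
\mathcal A_S^{\mathbb E[\mathbf c]}=\{a:\mathbb E_{y\sim Y_t}c_j(a,y)\le0\ \ \forall t\in S,\ \forall j\}.$$
The swap regret on $S$ against a benchmark $\mathcal B$ is
$$\max_{\phi:\mathcal A\to\mathcal B}\ \sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).$$
External regret restricts $\phi$ to constant maps. Both are taken to be zero if $\mathcal B$ is empty.

**Definition 1 (Competitive Policy).** A *policy* is any randomized rule that chooses $a_t$ from $x_t$ and the observed past. Given a benchmark and a notion of regret, it is *$(R,\delta)$-competitive* if, for every adversary and every $S\in\mathcal S$, its regret on $S$ exceeds $R$ with probability at most $\delta$.

A forecaster combined with a response rule is a policy, so lower bounds for policies apply to omniprediction. We prove them for the *experts agent*, which has $J=1$ and
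$$y=(v,w,w')\in[0,1]^{3K},\qquad u(a,y)=v_a,\qquad c_1(a,y)=w_a-w'_a.$$
Against this agent, the adversary can choose utility and cost vectors freely. A round is *idle* if both vectors are zero.

**Definition 2 (Chain Length).** Features $x^1,\dots,x^h$ form a *chain* if there are *witnesses* $S_1,\dots,S_h\in\mathcal S$ such that $x^i\in S_i$ and $x^j\notin S_i$ for all $j<i$. We write $\chi$ for the maximum length of a chain, and $\chi(S)$ for the maximum length of a chain whose features all lie in $S$.

A chain gives a triangular submatrix of the incidence matrix of $\mathcal S$, with ones on the diagonal. So $\chi$ is at most the rank of that matrix over any field, and $1\le\chi(S)\le\chi\le m$. For example:

- A partition, or a strictly nested family such as temperature thresholds, has $\chi=m$.
- The $2^n-1$ sets $\{x:\langle\theta,x\rangle=1\}$ in $\mathbb F_2^n\setminus\{0\}$ have $\chi=n$.
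- The sets $\mathcal X\setminus\{x\}$, for $|\mathcal X|=m\ge2$, have $\chi=2$.

Chain length also controls sequences whose witnesses contain a limited amount of the past.

**Lemma 1.** *Let $x_1,\dots,x_n\in S$ have weights $w_t\in[0,1]$. Suppose that for each $t$, some $S_t\in\mathcal S$ contains $x_t$ and satisfies $\sum_{s<t:\,x_s\in S_t}w_s\le B$. Then $\sum_tw_t\le(B+1)\chi(S)$.*

*Proof.* For $t=1,\dots,n$, choose a set $I_t\subseteq[0,B+1]$ of measure $w_t$ that is disjoint from every $I_s$ with $s<t$ and $x_s\in S_t$. This is possible because those sets have total measure at most $B$.

Fix a point $z\in[0,B+1]$. If $s<t$ and $z\in I_s\cap I_t$, then $x_s\notin S_t$. So the features $x_t$ with $z\in I_t$ form a chain in $S$, and there are at most $\chi(S)$ of them. Integrating over $z$ proves the lemma. ∎

We need one result about forecasting. The *transcript* before round $t$ is $(x_s,p_s,y_s)_{s<t}$.

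**Theorem 1 ([NRRX23]; see [BLR25a, Appendix D]).** *Let $\mathcal E$ be a finite set of $[0,1]$-valued functions of the transcript, $x_t$ and $p_t$, and let $E_t$ denote the value of $E$ in round $t$. There is a forecaster such that, against any adversary, with probability at least $1-\delta$,*
$$\max_{E\in\mathcal E}\Big\|\sum_{t=1}^TE_t\,(p_t-y_t)\Big\|_\infty=O\Big(\sqrt{T\ln(d|\mathcal E|T/\delta)}\Big).$$

A *menu rule* maps the transcript and $x_t$ to a nonempty set $U_t\subseteq\mathcal A$. An agent *follows* the rule by playing $a_t=\arg\max_{a\in U_t}u(a,p_t)$, with ties broken in a fixed order. The next lemma is the regret argument of [BLR25a].

**Lemma 2.** *For any $N$ agents that follow menu rules, there is a forecaster for which the following holds with probability at least $1-\delta$. For every agent, every $S\in\mathcal S$ and every $\mathcal B\subseteq\bigcap_{t\in S}U_t$, the swap regret on $S$ against $\mathcal B$ is $O\big(LK\sqrt{T\ln(dKNmT/\delta)}\big)$.*

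*Proof.* Apply Theorem 1 to the $KNm$ functions $\mathbf 1[t\in S,\ a_t=a]$. For $\phi:\mathcal A\to\mathcal B$ and $t\in S$, we have $u(\phi(a_t),p_t)-u(a_t,p_t)\le0$. Sum this over the rounds of $S$ in which $a$ is played. Replacing $p_t$ by $y_t$ changes the sum by at most $2L$ times the bound of Theorem 1. Now sum over $a$. ∎

## 3 Elimination Algorithms and Upper Bounds on Constraint Violation

By Lemma 2, it suffices to design menus that retain the benchmark actions of every active subsequence and keep the violation small.

We begin with the realized benchmark and Algorithm 3 of [BLR25a]. Let $\widehat{\mathcal A}_{t,S}$ be the set of actions that violated no constraint in the rounds of $S$ before $t$. The menu is $U_t=\bigcup_{S\in\mathcal S_t}\widehat{\mathcal A}_{t,S}$, or $\mathcal A$ if this union is empty. We call this the *union rule*. It satisfies $\mathcal A_S^{\mathbf c}\subseteq U_t$ for all $t\in S$.

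**Theorem 2.** *For any forecaster, an agent that follows the union rule has $\mathrm{CCV}(S)\le(K-1)\chi(S)$ for every $S$ with $\mathcal A_S^{\mathbf c}\ne\emptyset$.*

*Proof.* Call round $t$ a *fresh violation* of $a$ if $c_j(a,y_t)>0$ for some $j$ and $a\in\widehat{\mathcal A}_{t,S'}$ for some $S'\in\mathcal S_t$. This $S'$ contains no earlier round in which $a$ violated a constraint. Hence the features of the fresh violations of $a$ form a chain, and at most $\chi(S)$ of them lie in $S$.

In rounds of $S$ the union is nonempty, so any positive cost that the agent pays comes from a fresh violation of $a_t$. An action in $\mathcal A_S^{\mathbf c}$ has no violations in $S$. This leaves at most $(K-1)\chi(S)$ rounds, each of cost at most $1$. ∎

We turn to the expected benchmark. After choosing an action, our agent computes an estimate $\rho_t\in[0,1]$ of its cost. It adds $\rho_t^2$ to the *load* $\Lambda(S,a_t)$ of every active $S$, and it drops an action from $S$ when that load passes a threshold.

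Two sets of betting accounts determine the estimate. The accounts $W$ grow when the estimates are too low, and the accounts $D$ grow when they are too high. The agent chooses $\rho_t$ so that their total cannot grow.

Fix $\delta\in(0,1)$ and $\kappa\in(0,1/16]$, and put
$$H=\{2^{-i}:2\le i\le2+\lceil\log_2T\rceil\},\qquad Q=m(K+J|H|),\qquad B=\frac{2\ln(1/\delta)}{1-8\kappa}+\frac{8\ln Q}{\kappa}.$$

> **Algorithm 1: Elimination by Load**
>
> Initialize $\Lambda(S,a)=0$ and $D(S,a)=W(S,j,\alpha)=1$ for all $S\in\mathcal S$, $a\in\mathcal A$, $j\in[J]$ and $\alpha\in H$. In round $t$:
>
> 1. Let $\lambda_t(a)=\min_{S\in\mathcal S_t}\Lambda(S,a)$ and
> $$U_t=\big\{a:\lambda_t(a)\le\max\{B,\ \min_b\lambda_t(b)\}\big\}.$$
> Play $a_t=\arg\max_{a\in U_t}u(a,p_t)$.
> 2. Compute
> $$\omega_j=\sum_{S\in\mathcal S_t}\sum_{\alpha\in H}\alpha W(S,j,\alpha),\qquad\omega=\sum_j\omega_j,\qquad\nu=\kappa\sum_{S\in\mathcal S_t}D(S,a_t),$$
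> and set $\rho_t=\min\{1,\omega/\nu\}$.
> 3. Observe $c_{j,t}=c_j(a_t,y_t)$ for each $j$, and let $z_t=\sum_j(\omega_j/\omega)c_{j,t}$.
> 4. For each $S\in\mathcal S_t$: multiply every $W(S,j,\alpha)$ by $1+\alpha(c_{j,t}-\rho_t)$, multiply $D(S,a_t)$ by $1+\kappa\rho_t(\rho_t-z_t)$, and add $\rho_t^2$ to $\Lambda(S,a_t)$.

This is a menu rule, and it takes $O(Q)$ arithmetic operations per round. We write $\Lambda_T$ for the final loads. The first lemma gives two bounds on the estimates that hold on every run.

**Lemma 3.** *For all $S$, $j$ and $a$,*
$$\sum_{t\in S}c_{j,t}\le\sum_{t\in S}\rho_t+6\sqrt{T_S\ln Q},\tag{1}$$
$$\sum_{t\in S:\,a_t=a}\rho_tz_t\ge(1-4\kappa)\Lambda_T(S,a)-\frac{\ln Q}{\kappa}.\tag{2}$$

*Proof.* Every multiplier is at least $1/2$, so all accounts stay positive. In round $t$, their total changes by
$$\omega(z_t-\rho_t)+\nu\rho_t(\rho_t-z_t)=(\omega-\nu\rho_t)(z_t-\rho_t).$$
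If $\rho_t<1$, the first factor on the right is zero. If $\rho_t=1$, the first factor is nonnegative and the second is nonpositive. The total starts at $Q$, so no account ever exceeds $Q$.

Take logarithms and use $\ln(1+v)\ge v-v^2$ for $v\ge-1/2$. For the account $D(S,a)$, the bound $|\rho_t-z_t|\le2$ gives (2). For $W(S,j,\alpha)$ we get
$$\sum_{t\in S}(c_{j,t}-\rho_t)\le\frac{\ln Q}{\alpha}+4\alpha T_S.$$
If $T_S\ge4\ln Q$, then $\alpha^*=\sqrt{\ln Q/(4T_S)}$ lies between $\min H$ and $1/4$. Choosing $\alpha\in H\cap[\alpha^*/2,\alpha^*]$ gives (1). Otherwise, (1) follows from $T_S\le2\sqrt{T_S\ln Q}$. ∎

By (2), a large load is evidence of positive costs. Benchmark actions are therefore unlikely to acquire one. Let $\Lambda^*$ be the largest $\Lambda_T(S,a)$ over all $S\in\mathcal S$ and $a\in\mathcal A_S^{\mathbb E[\mathbf c]}$, or $0$ if there is no such pair.

**Proposition 1.** *For every $r\ge0$,*
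$$\Pr\Big[\Lambda^*>\frac{2r}{1-8\kappa}+\frac{8\ln Q}{\kappa}\Big]\le e^{-r}.$$
*In particular, $\Lambda^*\le B$ with probability at least $1-\delta$. On that event, $\mathcal A_S^{\mathbb E[\mathbf c]}\subseteq U_t$ for all $S$ and all $t\in S$.*

*Proof.* Fix $(S,a)$. Let $I_t$ indicate that $t\in S$, $a_t=a$, and $\mathbb E_{y\sim Y_t}c_j(a,y)\le0$ for all $j$. Condition on everything that happens before $y_t$ is drawn. This fixes $I_t$, $\rho_t$ and the weights $\omega_j/\omega$. If $I_t=1$, then $z_t\in[-1,1]$ has nonpositive conditional mean. By Hoeffding's lemma, $\exp\big(I_t(\rho_tz_t-\rho_t^2/2)\big)$ has conditional mean at most $1$.

Apply Markov's inequality to the product over $t$, and take a union bound over $(S,a)$. With probability at least $1-e^{-r}$, every pair satisfies
$$\sum_tI_t(\rho_tz_t-\rho_t^2/2)\le r+\ln(mK).$$
If $a\in\mathcal A_S^{\mathbb E[\mathbf c]}$, then $I_t=\mathbf 1[t\in S,\ a_t=a]$ for all $t$. By (2), the left side is then at least $(1/2-4\kappa)\Lambda_T(S,a)-\ln Q/\kappa$. Rearranging, with $mK\le Q$ and $1-8\kappa\ge1/2$, proves the tail bound.

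Finally, if $a\in\mathcal A_S^{\mathbb E[\mathbf c]}$ and $t\in S$, then $\lambda_t(a)\le\Lambda^*$. So $a\in U_t$ whenever $\Lambda^*\le B$. ∎

It remains to bound the total load, which is where chain length enters.

**Theorem 3.** *Let an agent run Algorithm 1 with any forecaster, and write $n_S=(K-1)\chi(S)$. With probability at least $1-\delta$, every $S$ with $\mathcal A_S^{\mathbb E[\mathbf c]}\ne\emptyset$ satisfies*
$$\mathrm{CCV}(S)\le\sqrt{(n_S+1)(B+1)T_S}+6\sqrt{T_S\ln Q}.$$
*For $\kappa=1/16$, this is $O\big(\sqrt{K\chi(S)T_S\ln(Q/\delta)}\big)$. If $\mathcal A_S^{\mathbb E[\mathbf c]}$ is almost surely nonempty, then also*
$$\mathbb E[\mathrm{CCV}(S)]\le\sqrt{T\Big(n_S(B+5)+\frac{8\ln Q}{\kappa}+4\Big)}+6\sqrt{T\ln Q}.\tag{3}$$

*Proof.* Fix $a^*\in\mathcal A_S^{\mathbb E[\mathbf c]}$. For $t\in S$ we have $\min_b\lambda_t(b)\le\lambda_t(a^*)\le\Lambda^*$, and hence $\lambda_t(a_t)\le\max\{B,\Lambda^*\}$.

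For each $a\ne a^*$, apply Lemma 1 to the rounds of $S$ in which $a$ is played. Use the weights $\rho_t^2$, and let $S_t$ attain the minimum that defines $\lambda_t(a)$. The earlier weight in $S_t$ is at most the current load of $(S_t,a)$, which equals $\lambda_t(a)$. The rounds of $S$ in which $a^*$ is played have total weight at most $\Lambda^*$. Therefore
$$\sum_{t\in S}\rho_t^2\le\Lambda^*+n_S\big(\max\{B,\Lambda^*\}+1\big).$$
By (1) and Cauchy–Schwarz,
$$\mathrm{CCV}(S)\le\sqrt{T_S\textstyle\sum_{t\in S}\rho_t^2}+6\sqrt{T_S\ln Q}.$$
The first claim follows on the event $\Lambda^*\le B$. Integrating the tail bound of Proposition 1 gives $\mathbb E\Lambda^*\le8\ln Q/\kappa+4$ and $\mathbb E\max\{B,\Lambda^*\}\le B+4$. Jensen's inequality then gives (3). ∎

## 4 Matching Lower Bounds for Every Family of Subsequences

The adversary walks along a chain. At each new feature, some subsequence has contained no round so far, so every action is still in its benchmark. The adversary then makes the actions costly one at a time, best first. The utility gaps grow geometrically, which stops the agent from using its gains on earlier actions to skip a later one.

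Fix $S\in\mathcal S$ and $\eta\in(0,1)$, and put
$$n=(K-1)\chi(S),\qquad\ell=\lfloor T/n\rfloor,\qquad\gamma=\frac{\eta}{4K}.$$
Throughout this section, we consider the experts agent and assume that
$$1\le R\le\gamma^KT/\chi(S).\tag{4}$$
This implies $T\ge n$, and so $\ell\ge T/(2n)$.

Take a longest chain $x^1,\dots,x^{\chi(S)}$ in $S$, with witnesses $S_i$, and let $\mathcal A=[K]$. There are $n$ phases of $\ell$ rounds, indexed by $(i,k)\in[\chi(S)]\times[K-1]$ in lexicographic order. Leftover rounds are idle. In phase $(i,k)$, the feature is $x^i$ and
$$u(a,y_t)=1-\gamma^{K-a},\qquad c_1(a,y_t)=\xi_t\,\mathbf 1[a\le k].$$
The numbers $\xi_t$ are chosen below. Action $K$ always has zero cost, so all benchmarks are nonempty.

The *null instance* of a phase agrees with this instance before the phase and is idle after it. During the phase, it keeps the same features and utilities. It sets $\xi_t=0$ if we are considering the realized benchmark, and it draws independent uniform signs $\xi_t$ if we are considering the expected benchmark.

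**Lemma 4.** *Let a policy be $(R,\delta)$-competitive for external regret. In the null instance of phase $(i,k)$, with probability at least $1-\delta$, it plays $a_t>k$ in at most $\eta\ell$ rounds of that phase.*

*Proof.* The set $S_i$ contains none of $x^1,\dots,x^{i-1}$. Its non-idle rounds are therefore those of phases $(i,1),\dots,(i,k)$, and action $k$ belongs to its benchmark.

In each of these at most $K\ell$ rounds, the agent gains at most $\gamma^{K-k}$ relative to action $k$. Whenever it plays $a_t>k$, it loses at least $\gamma^{K-k-1}/2$. If this happens more than $\eta\ell$ times, its regret on $S_i$ exceeds
$$\gamma^{K-k-1}\ell\Big(\frac\eta2-K\gamma\Big)=\gamma^{K-k}K\ell\ge\frac{\gamma^{K-1}T}{2\chi(S)}\ge R.$$
That event has probability at most $\delta$. ∎

**Theorem 4.** *Assume (4), and let a policy be $(R,\delta)$-competitive for external regret against the realized benchmark. There is a fixed sequence of features and outcomes on which*
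$$\mathbb E[\mathrm{CCV}(S)]\ge(1-\eta)(1-\delta)(K-1)\chi(S).$$

*Proof.* We define the phases in order. Suppose that those before $(i,k)$ are fixed. By Lemma 4 and averaging, some round $t$ of phase $(i,k)$ has $\Pr[a_t\le k]\ge(1-\eta)(1-\delta)$ in the null instance. Set $\xi_t=1$, and set $\xi_s=0$ in the other rounds of the phase.

Until it has chosen $a_t$, the policy sees the same observations as in the null instance. The expected cost of the phase is thus at least $(1-\eta)(1-\delta)$. All $n$ phases lie in $S$. ∎

For the expected benchmark, we give the costs a positive mean that is just too small for the agent to detect with error probability $\delta$.

**Theorem 5.** *Assume (4) and $10/\eta^3\le\ln(1/\delta)\le\eta T/(4n)$. There is an oblivious adversary against which every policy that is $(R,\delta)$-competitive for external regret against the expected benchmark has*
$$\mathbb E[\mathrm{CCV}(S)]\ge(1-\eta)^4\sqrt{2(K-1)\chi(S)\,T\ln(1/\delta)}.$$

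*Proof.* Put $g=\ln(1/\delta)$ and $\varepsilon=(1-\eta)\sqrt{2g/\ell}$. Then $\varepsilon^2\le4ng/T\le\eta$. In every phase, let the $\xi_t$ be independent signs of mean $\varepsilon$.

Fix a phase $(i,k)$. Let $P_1$ and $P_0$ be the laws of the observations and actions up to its end, in this instance and in the null instance respectively. The log-likelihood ratio is $Z=\sum_t\ln(1+\varepsilon\xi_t)$, summed over the phase. Under $P_1$,
$$\mathbb EZ=\ell\sum_{q\ge1}\frac{\varepsilon^{2q}}{2q(2q-1)}\le\frac{\ell\varepsilon^2}{2(1-\varepsilon^2)}\le(1-\eta)g,$$
$$\operatorname{Var}Z\le\ell\,(\operatorname{artanh}\varepsilon)^2\le\frac{\ell\varepsilon^2}{(1-\varepsilon^2)^2}\le2g.$$

Let $F$ be the event that $a_t>k$ in more than $\eta\ell$ rounds of the phase. Lemma 4 gives $P_0(F)\le e^{-g}$. By Chebyshev's inequality,
$$P_1(F)\le P_1\big[Z>(1-\eta/2)g\big]+e^{(1-\eta/2)g}P_0(F)\le\frac8{\eta^2g}+e^{-\eta g/2}\le\frac{10}{\eta^2g}\le\eta.$$
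So, in expectation, the agent plays $a_t\le k$ in at least $(1-\eta)^2\ell$ rounds of the phase. Each such play has expected cost $\varepsilon$, because $\xi_t$ is independent of $a_t$. Summing over the phases gives
$$\mathbb E[\mathrm{CCV}(S)]\ge(1-\eta)^2\varepsilon n\ell=(1-\eta)^3\sqrt{2gn\cdot n\ell}.$$
The theorem follows because $n\ell\ge T-n\ge(1-\eta)T$. ∎

We can now state the exact rates. For the experts agent, define the *optimal violation* on $S$ as
$$\inf_{\text{policy}}\ \sup_{\text{adversary}}\ \mathbb E[\mathrm{CCV}(S)].$$
The infimum is over $(R,\delta)$-competitive policies. The supremum is over adversaries under which the benchmark of $S$ is almost surely nonempty.

**Corollary 1.** *Fix $\mathcal S$, $K\ge2$ and $\beta>0$. Let $T\to\infty$ with $\delta=T^{-\beta}$, $R=o(T)$ and $R/\sqrt{T\ln T}\to\infty$. For either external or swap regret, the optimal violation on $S$ is*
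$$(K-1)\chi(S)-o(1)$$
*for the realized benchmark, and*
$$(1+o(1))\sqrt{2(K-1)\chi(S)\,T\ln(1/\delta)}$$
*for the expected benchmark. In each case, one policy attains these values for all $S\in\mathcal S$.*

*Proof.* For each fixed $\eta$, Theorems 4 and 5 apply once $T$ is large. This gives the lower bounds for external regret, and hence for swap regret.

For the upper bounds, use the forecaster of Lemma 2 with failure probability $\delta/2$. Its regret bound is eventually below $R$. Theorem 2 then handles the realized benchmark. For the expected benchmark, run Algorithm 1 with failure probability $\delta/2$ and $\kappa=\sqrt{\ln Q/\ln(1/\delta)}$. The resulting policy is competitive by Proposition 1. Since $\ln Q=O(\ln\ln T)$, we have $\kappa\to0$, $\ln Q/\kappa=o(\ln(1/\delta))$ and $B=(2+o(1))\ln(1/\delta)$. Now apply (3). ∎

## 5 Swap Regret and Lower Bounds for Many Actions

Condition (4) requires a horizon that is exponential in $K$. For swap regret, which is the guarantee that [BLR25a] provide, a different construction works at polynomial horizons.

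Each phase now has its own pair of actions, one safe and one risky, and the risky action pays a small bonus. We use one swap to show that the agent rarely plays a pair too early, and another to show that it rarely plays a pair too late. A third swap shows that it must often take the bonus.

**Theorem 6.** *Let $h\le\chi(S)$ and $M\le(K-1)/2$ be positive integers. Suppose that $\delta\le1/100$ and $1\le R\le10^{-6}\lfloor T/(hM)\rfloor$. For each benchmark, there is an oblivious adversary that gives some action zero cost throughout and has the following property. Every policy for the experts agent that is $(R,\delta)$-competitive for swap regret satisfies*
$$\mathbb E[\mathrm{CCV}(S)]\ge\frac{hM}5\quad\text{(realized)},\qquad\mathbb E[\mathrm{CCV}(S)]\ge\frac{\sqrt{hMT}}{36}\quad\text{(expected)}.$$

When $K\ge3$ and $T/R$ exceeds an absolute constant, these bounds are $\Omega(n)$ and $\Omega(\sqrt{nT})$ with $n=\min\{K\chi(S),T/R\}$. At the regret level $R=\tilde O(K\sqrt T)$ of [BLR25a], the full factor $K\chi(S)$ appears once $T=\tilde\Omega(K^4\chi(S)^2)$.

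*Proof.* Put $\theta=1/100$, $\Delta=\theta^2/M$ and $\ell=\lfloor T/(hM)\rfloor$, so that $R\le\theta^3\ell$. Take a chain $x^1,\dots,x^h$ in $S$, with witnesses $S_i$. Block $i$ has feature $x^i$ and consists of $M$ phases of $\ell$ rounds. Leftover rounds are idle.

For each $k\in[M]$, designate two actions $s_k$ and $r_k$ of *index* $k$. The remaining actions, of which there is at least one, have index $M+1$. In phase $k$ of any block:

- Actions of index below $k$ have utility $0$, and actions of index above $k$ have utility $1/2$.
- Both $s_k$ and $r_k$ have utility $1/2+\theta$, and $r_k$ receives an additional bonus $\Delta$.
- Only $r_k$ may have nonzero cost.

Each phase is independently *marked* with probability $1/2$. The costs depend on the benchmark.

- *Realized benchmark.* In a marked phase, $r_k$ costs $1$ in one uniformly random round, and its bonus is withdrawn after that round. All other costs are zero.
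- *Expected benchmark.* The costs of $r_k$ are independent signs. Their mean is $\varepsilon=1/(4\sqrt\ell)$ in a marked phase and $0$ otherwise. The bonus is never withdrawn.

Fix a block $i$. To *stop* after one of its phases means to make all later rounds idle, which does not change the law of the play so far. In a stopped instance, the only non-idle rounds of $S_i$ lie in block $i$. Every action is in the benchmark of $S_i$, except possibly the actions $r_k$ of marked phases. Hence each swap below gains at most $R$, except with probability $\theta$.

*Early plays.* Call a play in phase $k$ *early* if its index exceeds $k$. Stop after phase $k$. Send $r_j$ to $s_j$ for $j\le k$, send every action of index above $k$ to $s_k$, and fix the other actions. The first change loses at most $\Delta M\ell=\theta^2\ell$. The second has no effect before phase $k$, and it gains $\theta$ for each early play in phase $k$. So phase $k$ has at most $2\theta\ell$ early plays with probability at least $1-\theta$, and at most $3\theta\ell$ in expectation.

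*Late plays.* Call a play in phase $k$ *late* if its index is below $k$. Stop after the block, and send every action to one of index $M+1$. This gains $1/2$ for each late play and loses at most $(\theta+\Delta)M\ell$ in total. So the block has at most $2R+2(\theta+\Delta)M\ell\le3\theta M\ell$ late plays with probability at least $1-\theta$, and at most $4\theta M\ell$ in expectation.

*Taking the bonus.* Define three counts within the block:

- $X$ is the number of plays of $r_k$ during unmarked phases $k$;
- $Z$ is the number of plays of $s_k$ during unmarked phases $k$;
- $P$ is the number of bonuses collected during marked phases.

Unmarked phases contain $M\ell/2$ rounds in expectation. The two preceding steps therefore give
$$\mathbb EX+\mathbb EZ\ge(1/2-7\theta)M\ell.$$
Stop after the block. Send $s_k$ to $r_k$ for unmarked $k$, send $r_k$ to $s_k$ for marked $k$, and fix the other actions. The utilities of $s_k$ and $r_k$ differ only by the bonus, so this swap gains exactly $\Delta(Z-P)$. Since $R/\Delta\le\theta M\ell$ and $Z-P\le M\ell$, we get $\mathbb EZ\le\mathbb EP+2\theta M\ell$. Hence
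$$\mathbb EX+\mathbb EP\ge0.41M\ell.\tag{5}$$

*Realized benchmark.* The policy cannot distinguish a marked phase from an unmarked one until it has acted in the costly round. It follows that $\mathbb EP\le\mathbb EX$. Because that round is uniform, it also follows that the expected cost of the block is $\mathbb EX/\ell$. By (5), this is at least $M/5$.

*Expected benchmark.* A sign of mean $\varepsilon$ has relative entropy at most $\varepsilon^2$ with respect to a uniform sign. By Pinsker's inequality, the marked and unmarked laws of a phase are within total variation distance $\sqrt{\ell\varepsilon^2/2}<0.18$. Thus $\mathbb EX-\mathbb EP\le0.09M\ell$, and (5) gives $\mathbb EP\ge0.16M\ell$. The expected cost of the block is $\varepsilon\,\mathbb EP\ge M\sqrt\ell/25$.

Summing over the $h$ blocks and using $\ell\ge T/(2hM)$ proves both bounds. ∎

## 6 Regret Bounds When Constraints Are Private

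The forecaster of Lemma 2 simulates each agent's menu, so it must know the constraints. Call a forecaster *constraint-oblivious* if it uses only $\mathcal S$, $T$, the utility functions, the transcript and the current feature. In this section, agents follow the union rule and compete with the realized benchmark.

A constraint-oblivious forecaster can prepare for every sequence of menus that the union rule might produce. Chain length bounds their number.

**Theorem 7.** *For any $N$ utility functions and $T\ge2$, there is a constraint-oblivious forecaster for which the following holds with probability at least $1-\delta$. Every agent with one of these utilities, whatever its constraints, has swap regret*
$$O\Big(LK\sqrt{T\big(K\chi\ln T+\ln(dNm/\delta)\big)}\Big)$$
*on every $S\in\mathcal S$.*

*Proof.* Let $F_a\subseteq[T]$ be the set of fresh violations of $a$, as in the proof of Theorem 2. Then $|F_a|\le\chi$. The round that removes $a$ from the candidate set of $S$ is a fresh violation. Therefore $a\in\widehat{\mathcal A}_{t,S}$ if and only if no $s\in F_a$ with $s<t$ has $x_s\in S$.

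Through this equivalence, each tuple $(F_a)_{a\in\mathcal A}$ of sets of size at most $\chi$ defines a menu rule that does not refer to the constraints. There are at most $(T+1)^{K\chi}$ tuples, and on every run the agent's menus agree with one of these rules. Apply Lemma 2 to all $N(T+1)^{K\chi}$ pairs of a utility and a rule. ∎

This forecaster is not efficient. The next theorem shows that its dependence on $\chi$ is necessary regardless of running time.

**Theorem 8.** *Let $S\in\mathcal S$ and $T\ge26\chi(S)$. There is a utility function with $K=3$, $d=2$ and $L\le1$ such that, for every constraint-oblivious forecaster, some constraint and some oblivious adversary make the expected external regret on $S$ at least $\sqrt{\chi(S)T}/256$.*

*Proof.* Put $h=\chi(S)$ and $\varepsilon=\frac14\sqrt{h/T}$. The actions are $-1$, $0$ and $1$. For an outcome $y=(y^{(1)},y^{(2)})$, write $\xi=2y^{(1)}-1$ and set
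$$u(a,y)=\frac12+\frac{a\xi+|a|\varepsilon/2}{4}.$$
For $\sigma\in\{\pm1\}^h$, let $c_\sigma(a,y)=1$ if $y^{(2)}=i/h$ and $a=\sigma_i$ for some $i\in[h]$. Otherwise, let $c_\sigma(a,y)=0$. Action $0$ is always feasible.

Draw $\sigma$ uniformly. Take a chain $x^1,\dots,x^h$ in $S$ with witnesses $S_i$, and split the rounds into $h$ nonempty blocks of length at most $2T/h$. In block $i$, the feature is $x^i$, the coordinate $y^{(2)}$ equals $i/h$, and the $\xi_t$ are independent signs of mean $\sigma_i\varepsilon$.

After the first round of block $i$, action $\sigma_i$ has left the candidate set of every active subsequence. Actions $0$ and $-\sigma_i$ remain candidates for $S_i$. The menu is therefore $\{0,-\sigma_i\}$ for the rest of the block. The agent plays $-\sigma_i$ whenever the predicted value $\hat\xi_t$ satisfies $\sigma_i\hat\xi_t\le0$.

The forecaster learns about $\sigma_i$ only from the signs in block $i$. The two possible laws of one sign have relative entropy at most $3\varepsilon^2$. By Pinsker's inequality, the two laws of the block are within total variation distance $\sqrt{3T\varepsilon^2/h}<1/2$. Hence $\Pr[\sigma_i\hat\xi_t\le0]\ge1/4$.

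Each play of $-\sigma_i$ has expected regret $\varepsilon/8$ against action $0$. The first round of a block has expected regret at least $-3\varepsilon/8$. The total expected regret is thus at least
$$\frac{(T-h)\varepsilon}{32}-\frac{3h\varepsilon}8=\frac{(T-13h)\varepsilon}{32}\ge\frac{T\varepsilon}{64}=\frac{\sqrt{hT}}{256}.$$
Some fixed $\sigma$ gives at least this average. ∎
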